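# Quantized Functions in the Extended Tensor-Train Format with Shared Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shared-Factor Extended Tensor Train (SF-ETT) format uses one factor matrix in several modes. When the modes are the base-$n$ digits of a grid point, this means using one basis at all scales. We ask which functions allow this. For $n\ge 20(r-1)^2$, a function with $r-1$ integrable derivatives has shared rank at most $r$ on all grids only if it is a polynomial. Singular functions show that this regularity threshold is sharp. For every smooth function and every rank, we then find the exact order of best approximation as $n\to\infty$, uniformly in the number of digits. Unless the function is an exponential polynomial, sharing all digits halves the order, whereas sharing all but the leading digit costs a bounded factor. We compute this factor and show that the SF-ETT-SVD algorithm attains it.

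## 1 Introduction

Quantization turns the samples of a function on $n^d$ points into a tensor of order $d$, with one mode for each digit of the argument. The Tensor Train (TT) ranks of such tensors are well understood: they equal one for an exponential, and are at most two for a sine and at most $p+1$ for a polynomial of degree $p$. The Extended Tensor Train (ETT) format also compresses each mode by its own factor matrix.

Molozhavenko and Rakhuba (2025) introduced the SF-ETT format, in which only the first $d_t$ modes keep their own factors and the others share one. It is intended for mode sizes $n\gg r^2$, where $r$ is the rank. They observed that sharing improves the compression of a quantized Gaussian, and that Riemannian optimization barely improves on their SVD-based approximation.

Different digits describe different length scales, so it is not evident why one factor should serve them all. Small ETT ranks do not explain it. The function $e^x$ has all ETT ranks equal to one, yet its fibers $(e^{i/n^k})_{i=0}^{n-1}$, $k=1,\dots,d$, span a space of dimension $\min(n,d)$. This raises the question studied here: *which functions can share a factor across scales, and at what cost?*

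**Contributions.** We first consider exact representation. For $n\ge20(r-1)^2$, the only functions in $W^{r-1,1}$ with shared rank at most $r$ are the polynomials of degree less than $r$. This fails if $f^{(r-1)}$ is allowed to be a measure, and it fails in every Hölder class of order below $r-1$. For $r=2$ we list all continuous examples.

We then determine the order of best approximation for every $f\in C^\infty[0,1]$. If $f$ satisfies no homogeneous linear differential equation with constant coefficients, the error has order $n^{-r}$ when the leading digit keeps its own factor, and $n^{-\lfloor r/2\rfloor}$ when all digits are shared. For the remaining non-polynomial functions the exponent grows quadratically in $r$, and we give it explicitly.

Finally, we find the leading constant when the leading digit is unshared. The cost of sharing is a penalty on a single coefficient in a least-squares problem, and one additional column removes it. SF-ETT-SVD attains the optimal constant, although its general quasi-optimality bound grows linearly in $d$.

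**Outline.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats exact representation and Section 5 treats approximation. Section 6 gives examples and compares storage costs.

## 2 Related work

Quantized tensor trains go back to Oseledets (2010) and Khoromskij (2011). Rank bounds for polynomials and exponential sums appear in Grasedyck (2010), Khoromskij (2011) and Oseledets (2013). Ali and Nouy (2023) and Lindsey (2023) develop the approximation theory. Our upper bounds start from the two standard constructions of this literature: piecewise polynomials and translation-invariant spaces of functions. These works do not require different digits to have a common factor.

Shared Tucker factors were studied by Peshekhonov et al. (2024). Molozhavenko and Rakhuba (2025) combined them with a TT core and obtained rank formulas, a quasi-optimal truncation and a Riemannian framework. Their evidence on quantized functions is numerical. We know of no earlier rigidity theorem or sharp approximation rate for a factor shared between digits.

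The use of Taylor expansions and Gram matrices to find small singular values is familiar from the flat limit of kernel matrices (Barthelmé and Usevich, 2021). Our formulas for the unshared format are of that kind and are included for comparison. The functions in Section 4.2 are built from base-$n$ versions of classical singular functions (Salem, 1943).

## 3 Preliminaries

### 3.1 Quantized tensors

Let $n,d\ge2$ and $\varepsilon=1/n$. For digits $i_k\in\{0,\dots,n-1\}$ put $u_k=i_k/n$. The quantization of $f\in C[0,1]$ is
$$\mathcal X(i_1,\dots,i_d)=f(x),\qquad x=u_1+\varepsilon u_2+\dots+\varepsilon^{d-1}u_d .$$
Thus mode 1 is the leading digit.

The norm $\|\cdot\|$ of a vector or tensor is the root mean square of its entries. We identify a function $\phi(u)$ with the vector $(\phi(i/n))_{i=0}^{n-1}$. The mode-$k$ fibers of $\mathcal X$ are then
$$u\mapsto f(z+\varepsilon^{k-1}u),\qquad z=\sum_{l\ne k}\varepsilon^{l-1}u_l. \tag{1}$$
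We write $D$ for differentiation and $\Pi_p$ for the polynomials of degree at most $p$, with $\Pi_{-1}=\{0\}$. The class $W^{p,1}$ consists of functions whose derivative of order $p-1$ is absolutely continuous on $[0,1]$.

### 3.2 Tensor formats

An SF-ETT tensor has the form
$$\mathcal Y=[\![\mathcal G;\,U^{(1)},\dots,U^{(d_t)},U,\dots,U]\!],$$
where the Tucker core $\mathcal G$ is a tensor train. The ETT format is the case without sharing. By Theorem 1 of Molozhavenko and Rakhuba (2025), the minimal rank parameters are attained simultaneously and are as follows.

- The TT ranks are the ranks of the unfoldings $\mathcal Y^{<k>}$, whose rows are indexed by $(i_1,\dots,i_k)$.
- The $k$th Tucker rank, $k\le d_t$, is the dimension of the span of the mode-$k$ fibers.
- The shared rank is the dimension of the joint span of the fibers of all modes $k>d_t$.

SF-ETT-SVD takes the leading left singular vectors of each unshared matricization, and of the concatenation of the shared ones. It then applies TT-SVD to the resulting core.

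For a subspace $V\subseteq\mathbb R^n$, let $Q$ be the orthogonal projector onto $V^\perp$. Let $Q_k$ denote its action in mode $k$, and put $P_k=I-Q_k$. Projectors in different modes commute, even when they come from different subspaces. Hence, for any set of modes,
$$\sum_k\|Q_k\mathcal X\|^2-\sum_{k<l}\|Q_kQ_l\mathcal X\|^2\le\Big\|\mathcal X-\prod_kP_k\mathcal X\Big\|^2\le\sum_k\|Q_k\mathcal X\|^2. \tag{2}$$
The middle term is the least squared error achievable with the given factor spaces, and it is at least $\max_k\|Q_k\mathcal X\|^2$. Applying $P_k$ does not increase the rank of any unfolding or matricization.

## 4 Exact representation with a shared factor

Fix $n$. Let $\mathcal S_n(f)\subseteq\mathbb R^n$ be the span of all fibers of the quantizations of $f$, over all $d$, and put $s_n(f)=\dim\mathcal S_n(f)$. Every fiber at depth $d$ recurs at depth $d+1$. So $s_n(f)$ is the shared rank, with $d_t=0$, for all large $d$.

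A *cell* is an interval $[a,a+nh]\subseteq[0,1]$ with $h=n^{-k}$, $k\ge1$, and $a\in nh\mathbb Z$. By continuity, $\mathcal S_n(f)$ is the span, over all cells, of the vectors
$$\big(f(a+ih+y)\big)_{i=0}^{n-1},\qquad 0\le y\le h. \tag{3}$$

### 4.1 Rigidity

The fine scales force polynomials into the shared space.

**Lemma 1.** *Let $f\in W^{p,1}$ with $p\ge1$, or let $f$ be continuous and $p=0$. If $f\notin\Pi_{p-1}$, then $\Pi_p\subseteq\mathcal S_n(f)$.*

*Proof.* Suppose that $c\in\mathbb R^n$ is orthogonal to $\mathcal S_n(f)$ but not to $\Pi_p$. Let $j\le p$ be the least index with $\sum_ic_ii^j\neq0$. At almost every point $x_0$, the function $f$ has a Taylor expansion of order $j$ with remainder $o(|x-x_0|^j)$. On cells containing $x_0$ we obtain
$$0=\sum_ic_if(a+ih)=\frac{f^{(j)}(x_0)}{j!}\,h^j\sum_ic_ii^j+o(h^j).$$
Thus $f^{(j)}=0$ almost everywhere, so $f\in\Pi_{p-1}$, a contradiction. ∎

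The harder step concerns functions whose shared space contains only polynomials. For a continuous function $g$, let $\delta(I)$ be its maximal deviation from its chord on the interval $I$.

**Lemma 2.** *Let $p\ge1$, $n\ge20p^2$, $f\in C^{p-1}[0,1]$ and $\mathcal S_n(f)\subseteq\Pi_p$. Put $g=f^{(p-1)}$. If a cell $I$ is divided into equal intervals $I_0,\dots,I_{n-1}$, then*
$$\delta(I)\le\frac{13}{18}\sum_{i=0}^{n-1}\delta(I_i).$$

*Proof.* Rescale $I$ to $[0,n]$. By (3), there is a function $F(t,y)$, polynomial of degree at most $p$ in $t$, with $F(i,y)=f(i+y)$ for $0\le i<n$ and $0\le y\le1$. Its coefficients are $C^{p-1}$ in $y$, by Lagrange interpolation. For $0\le j\le p-1$ define
$$F_j=\partial_y^jF,\qquad H_j(x)=\int_0^1F_j(x-y,y)\,dy\in\Pi_p .$$
Continuity of $f^{(j)}$ gives $F_j(t,1)=F_j(t+1,0)$ for $t=0,\dots,n-2$. Since $n-1>p$, this holds for all real $t$. Therefore, for $j\le p-2$,
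$$H_{j+1}(x)-H_j'(x)=\int_0^1\frac{d}{dy}F_j(x-y,y)\,dy=F_j(x-1,1)-F_j(x,0)=0 .$$
It follows that $H:=H_{p-1}=H_0^{(p-1)}$ is affine.

Put $w(t)=F_{p-1}(t,0)$, so that $w(i)=g(i)$ for $i=0,\dots,n$. Define $\theta$ by
$$F_{p-1}(t,y)=(1-y)w(t)+y\,w(t+1)+\theta(t,y). \tag{4}$$
Then $\theta(\cdot,y)\in\Pi_p$ and $|\theta(i,y)|\le\delta(I_i)$. The operator $A\chi(x)=\int_{-1}^1(1-|s|)\chi(x+s)\,ds$ fixes affine functions. Substituting (4) into the definition of $H$ therefore gives
$$A(w-H)(x)=-\int_0^1\theta(x-y,y)\,dy. \tag{5}$$

On any interval of length at least $n$, Markov's inequality gives
$$\|\chi'\|_\infty\le\frac{2p^2}{n}\|\chi\|_\infty\le\frac1{10}\|\chi\|_\infty,\qquad\chi\in\Pi_p .$$
We use this twice. First, let $\Theta$ be the maximum of $|\theta|$ on $[-1,n]\times[0,1]$, attained at $(t_0,y_0)$. There are nine distinct points of $\{0,\dots,n-1\}$ whose distances from $t_0$ are at most $1,\dots,9$, respectively. Hence
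$$\sum_i\delta(I_i)\ge\sum_{j=1}^9\Big(1-\frac j{10}\Big)\Theta=\frac92\,\Theta .$$
Second, Taylor's formula shows that $A-\mathrm{Id}$ has norm at most $e^{1/10}-1<1/9$ on $\Pi_p$, in the maximum norm of $[0,n]$. By (5), $|w-H|\le\frac98\Theta$ on this interval.

Now (4) gives $|g-H|\le\frac98\Theta+\Theta$, while the chord of $g-H$ is bounded by $\frac98\Theta$. Thus $\delta(I)\le\frac{13}4\Theta\le\frac{13}{18}\sum_i\delta(I_i)$. ∎

**Theorem 3.** *Let $r\ge2$, $n\ge20(r-1)^2$ and $f\in W^{r-1,1}$. Then $s_n(f)\le r$ if and only if $f\in\Pi_{r-1}$. For $f\in W^{r,1}$, the same holds for every $n>r$.*

*Proof.* If $f\in\Pi_{r-1}$, all its fibers lie in $\Pi_{r-1}$.

Conversely, let $s_n(f)\le r$, put $p=r-1$, and assume $f\notin\Pi_{p-1}$. Lemma 1 gives $\mathcal S_n(f)=\Pi_p$. The quantity $\delta(I)$ is at most the oscillation of $g=f^{(p-1)}$ on $I$. Iterating Lemma 2 gives
$$\delta([0,1])\le\Big(\frac{13}{18}\Big)^k\int_0^1|g'|\qquad\text{for all }k.$$
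So $g$ is affine and $f\in\Pi_{r-1}$.

Finally, if $f\in W^{r,1}\setminus\Pi_{r-1}$ and $n>r$, Lemma 1 gives $s_n(f)\ge r+1$ directly. ∎

### 4.2 Sharpness of the regularity assumption

For $\lambda>0$ put $\pi_i=\lambda^i/\sum_{l=0}^{n-1}\lambda^l$. Let $\mu_\lambda$ be the law of a number whose base-$n$ digits are independent with distribution $\pi$, and let $S_\lambda(x)=\mu_\lambda([0,x])$.

An interval of length $n^{-k}$ has measure at most $2(\max_i\pi_i)^k$. So $S_\lambda$ is Hölder continuous with exponent $-\log_n\max_i\pi_i$, which tends to $1$ as $\lambda\to1$. We have $S_1(x)=x$. For $\lambda\ne1$, the measure $\mu_\lambda$ is singular by the law of large numbers.

**Theorem 4.**

*(a) For all $n,r\ge2$ and $0<\alpha<1$, there is a non-polynomial $f$ with $s_n(f)\le r$ whose derivative $f^{(r-2)}$ is increasing and $\alpha$-Hölder.*

*(b) For $n\ge3$, the continuous functions with $s_n(f)\le2$ are exactly $c_1+c_2S_\lambda$ with $c_1,c_2\in\mathbb R$ and $\lambda>0$.*

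*Proof.* (a) Put $m=r-2$, take $\lambda\neq1$, and let
$$f(x)=\int_0^x(x-z)^m\,d\mu_\lambda(z).$$
Then $f^{(m)}=m!\,S_\lambda$. So $f$ is not a polynomial, and it has the required regularity when $\lambda$ is close to $1$.

On the $l$th subinterval of a cell, $\mu_\lambda$ is a rescaled copy of itself with mass $\gamma\lambda^l$, where $\gamma$ depends only on the cell. Consequently,
$$f(a+ih+y)=\int_0^a(a+ih+y-z)^m\,d\mu_\lambda(z)+\gamma\sum_{l=0}^{i-1}\lambda^l\chi(i-l)+\gamma\lambda^ih^mf(y/h),$$
where $\chi(s)=\int(sh+y-hz)^m\,d\mu_\lambda(z)$ belongs to $\Pi_m$. Since $\lambda\ne1$, there is $\tilde\chi\in\Pi_m$ with $\chi(s)=\tilde\chi(s)-\lambda\tilde\chi(s-1)$. The sum telescopes to $\tilde\chi(i)-\lambda^i\tilde\chi(0)$. Every vector (3) thus lies in $\Pi_m+\mathbb R(\lambda^i)_i$, which has dimension at most $r$.

(b) The listed functions qualify, by the computation above for $\lambda\ne1$ and trivially for $\lambda=1$.

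Conversely, let $f$ be nonconstant with $s_n(f)\le2$. By Lemma 1, $\mathcal S_n(f)\subseteq\operatorname{span}(1,v)$ for some nonconstant vector $v$. Let $\eta=(v_{i+1}-v_i)_{i=0}^{n-2}\neq0$, and let $\Delta\in\mathbb R^n$ list the increments of $f$ over the subintervals of a cell. Taking $y=0$ and $y=h$ in (3) gives
$$(\Delta_0,\dots,\Delta_{n-2})=\beta_0\eta,\qquad(\Delta_1,\dots,\Delta_{n-1})=\beta_1\eta .$$
These equations cannot be solvable for both $(\beta_0,\beta_1)=(1,0)$ and $(0,1)$, because that would force $\eta=0$. Hence the vectors $\Delta$ of all cells are multiples of one geometric progression $\pi$, with ratio $\lambda\in\mathbb R\cup\{\infty\}$.

If $\sum_i\pi_i=0$, the increment over every cell vanishes and $f$ is constant. So we may normalize $\sum_i\pi_i=1$. The increment over the interval with digits $i_1,\dots,i_k$ is then $(f(1)-f(0))\pi_{i_1}\cdots\pi_{i_k}$, and continuity forces $|\pi_i|<1$ for all $i$. For $-1\le\lambda\le0$ we would have $\pi_0=(1+\lambda+\dots+\lambda^{n-1})^{-1}\ge1$. By symmetry, $\pi_{n-1}\ge1$ for $\lambda\le-1$ or $\lambda=\infty$. Thus $0<\lambda<\infty$, and $f=f(0)+(f(1)-f(0))S_\lambda$. ∎

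## 5 Approximation with a shared factor

By Theorem 3, smooth non-polynomial functions can be compressed only approximately. We now fix $f\in C^\infty[0,1]$, extended smoothly beyond the interval, and let $n\to\infty$.

Let $R\le\infty$ be the dimension of $\mathcal D=\operatorname{span}(f,f',f'',\dots)$ on $[0,1]$. If $R<\infty$, write the minimal monic differential operator annihilating $f$ as
$$D^\nu q(D),\qquad q(0)\ne0,\quad \deg q=\rho,\quad R=\nu+\rho .$$
Then $f$ is an exponential polynomial, which we extend analytically, and $\mathcal D$ is the translation-invariant kernel of this operator. In particular, all ETT ranks of $\mathcal X$ are at most $R$. If $R=\infty$, put $\nu=0$ and $\rho=\infty$.

The relevant exponent is
$$\omega(r)=r+\sum_{j\ge1:\ r-j\rho\ge\nu}(r-j\rho). \tag{6}$$
It equals $r$ when $r<R$. For finite $\rho$ we also use the monic polynomials $q_k(z)=\varepsilon^{k\rho}q(\varepsilon^{-k}z)$.

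In Sections 5.1 and 5.2, $n$ is sufficiently large. Constants and thresholds may depend on $f$ and on the ranks or Taylor orders, but not on $d$, $k$ or $V$.

### 5.1 Functions that an accurate factor must contain

**Lemma 5.** *Let $\phi_1,\dots,\phi_s\in C[0,1]$ be linearly independent. Suppose that subspaces $V\subseteq\mathbb R^n$ satisfy $\|Q\phi_j\|\to0$ for all $j$, along a sequence $n\to\infty$. Then eventually $\dim V\ge s$. If $\dim V\le s$, then $\|Q\phi\|$ tends to the $L^2$ distance from $\phi$ to $\operatorname{span}(\phi_1,\dots,\phi_s)$, for every continuous $\phi$.*

*Proof.* The Gram matrix of $(I-Q)\phi_1,\dots,(I-Q)\phi_s,\phi$ converges to the $L^2$ Gram matrix of $\phi_1,\dots,\phi_s,\phi$. The first $s$ vectors are therefore eventually independent, and they form a basis of $V$ if $\dim V\le s$. ∎

**Lemma 6.** *For every subspace $V$, $0\le j\le m$ and $2\le k\le d$, the following hold.*

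1. $\varepsilon^j\|Qf^{(j)}\|\le C\big(\|Q_1\mathcal X\|+\varepsilon^{m+1}\big)$.
2. *If $m<R$, then* $\varepsilon^{(k-1)j}\|Qu^j\|\le C\big(\|Q_k\mathcal X\|+\varepsilon^{(k-1)(m+1)}\big)$.
3. *If $R<\infty$ and $\phi\in\mathcal D$, then* $\|Q\,\phi(\varepsilon^{k-1}\cdot)\|\le C\max_{[0,1]}|\phi|\;\|Q_k\mathcal X\|$.

*Proof.* Let $\gamma_j$ be finitely many independent continuous functions. Let $\xi\in[0,1]$ be a random point within distance $\varepsilon$ of a uniformly chosen point $i/n$. The matrix $\mathbb E[\gamma_j(\xi)\gamma_l(\xi)]$ converges to the $L^2$ Gram matrix, uniformly over such $\xi$. Hence, for some $c>0$ and all vectors $v_j$,
$$\mathbb E\Big\|\sum_j\gamma_j(\xi)v_j\Big\|^2\ge c\sum_j\|v_j\|^2. \tag{7}$$

Expand the fibers (1), writing $z=\varepsilon\xi$ in mode 1, and $z=\xi$, $t=\varepsilon^{k-1}$ in mode $k$:
$$f(u+\varepsilon\xi)=\sum_{j\le m}\frac{\xi^j}{j!}\,\varepsilon^jf^{(j)}(u)+O(\varepsilon^{m+1}),$$
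$$f(\xi+tu)=\sum_{j\le m}f^{(j)}(\xi)\frac{(tu)^j}{j!}+O(t^{m+1}).$$
If $R<\infty$, we also have $f(\xi+tu)=\sum_{j<R}f^{(j)}(\xi)\phi_j(tu)$, where $\phi_j$ is the basis of $\mathcal D$ with $\phi_j^{(l)}(0)=\delta_{jl}$ for $l<R$. Applying $Q$ and (7) to these three expansions gives the three claims. ∎

When $r\ge R$, no single digit forces all of $\Pi_r$ into the factor. Several digits together do, and the exponent (6) measures the cancellation needed.

**Lemma 7.** *If $r<\nu+(d-1)\rho$, then for every $V$ and $0\le j\le r$,*
$$\|Qu^j\|\le C\Big(\varepsilon^{-\omega(r)}\max_{k\ge2}\|Q_k\mathcal X\|+\varepsilon\Big).$$

*Proof.* For $r<R$, use Lemma 6(2) with $k=2$ and $m=r$.

Otherwise $1\le\rho<\infty$. Write $r=\nu+J\rho+s$ with $0\le s<\rho$, so that $J\le d-2$. Choose a monic complex divisor $\tilde q$ of $q$ of degree $s+1$, and set
$$\Lambda(z)=z^\nu\,\varepsilon^{(J+1)(s+1)}\tilde q(\varepsilon^{-J-1}z)\prod_{k=1}^Jq_k(z).$$
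This polynomial is monic of degree $r+1$, and its roots are $O(\varepsilon)$. Thus, uniformly on $[0,1]$,
$$\psi(u):=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{e^{zu}z^{r-j}}{\Lambda(z)}\,dz=\frac{u^j}{j!}+O(\varepsilon).$$

Fix an annulus $\{\beta_0<|w|<\beta_1\}$, $\beta_0>0$, containing the roots of $q$. Let $\Omega_k$ be this annulus for $k\le J$, and let $\Omega_{J+1}$ be the disc $|w|<\beta_1$. The sets $\varepsilon^k\Omega_k$ are disjoint and contain all roots of $\Lambda$. Splitting the contour gives $\psi(u)=\sum_{k=1}^{J+1}\psi_k(\varepsilon^ku)$, where
$$\psi_k(x)=\frac{\varepsilon^k}{2\pi\mathrm i}\oint_{\partial\Omega_k}\frac{e^{wx}(\varepsilon^kw)^{r-j}}{\Lambda(\varepsilon^kw)}\,dw .$$
The function $w^\nu q(w)/\Lambda(\varepsilon^kw)$ is holomorphic in $\Omega_k$. So the real and imaginary parts of $\psi_k$ belong to $\mathcal D$.

The $\rho$ roots of each $q_l$ with $l<k$ lie at distance at least $c\varepsilon^l$ from $\varepsilon^k\partial\Omega_k$. The other $r+1-(k-1)\rho$ roots of $\Lambda$ lie at distance at least $c\varepsilon^k$. Hence $\max_{[0,1]}|\psi_k|\le C\varepsilon^{-b_k}$, with
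$$b_k=k\big(r-(k-1)\rho\big)+\rho\,\frac{k(k-1)}2=\sum_{l=0}^{k-1}(r-l\rho)\le\omega(r).$$
Applying Lemma 6(3) in modes $2,\dots,J+2$ completes the proof. ∎

### 5.2 Orders of best approximation

Let $E_r$ be the distance from $\mathcal X$ to the ETT tensors with all ranks at most $r$. Let $E_r^{1}$ and $E_r^{0}$ be the corresponding SF-ETT distances for $d_t=1$ and $d_t=0$.

**Theorem 8.** *Let $f\in C^\infty[0,1]$ and $r\ge1$. As $n\to\infty$, with constants independent of $d$,*
$$
\begin{aligned}
E_r&\asymp n^{-r} &&\text{if } r<R,\\
E_r^1&\asymp n^{-\omega(r)} &&\text{if } r<\nu+(d-1)\rho,\\
E_r^0&\asymp n^{-\lfloor r/2\rfloor} &&\text{if } r<\rho+\max(\rho,\nu),\\
E_r^0&\asymp n^{-\omega(r-\rho)} &&\text{if } \rho+\max(\rho,\nu)\le r<\nu+d\rho .
\end{aligned}
$$
*For larger $r$, the respective errors vanish. The lower bounds on $E_r^1$ and $E_r^0$ remain valid if only the shared rank is constrained.*

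The proof uses variation of constants. Let $L$ be a monic differential operator of order $r$ with constant coefficients. Every smooth $\phi$ differs from an element of $\ker L$ by
$$\int_0^uK(u-s)\,L\phi(s)\,ds, \tag{8}$$
where $LK=0$, $K^{(r-1)}(0)=1$, and the lower derivatives of $K$ vanish at $0$. The kernel $K$ depends smoothly on the coefficients of $L$.

*Proof. Vanishing.* If $R<\infty$, the mode-$k$ fibers lie in
$$\Pi_{\nu-1}+\{\phi(\varepsilon^{k-1}\cdot):q(D)\phi=0\}.$$
So any $l$ modes have shared rank at most $\nu+l\rho$, and all other ranks are at most $R$.

*Upper bounds.* The tensor with entries
$$\sum_{j<m}f^{(j)}(u_1)\frac{(x-u_1)^j}{j!} \tag{9}$$
approximates $\mathcal X$ to within $C\varepsilon^m$. Its mode-1 fibers lie in $\operatorname{span}(f,\dots,f^{(m-1)})$, and its other fibers lie in $\Pi_{m-1}$. Its TT ranks are at most $m$, because each row of the $k$th unfolding is a polynomial of degree less than $m$ in $\sum_{l>k}\varepsilon^{l-1}u_l$. Taking $m=r$ proves the upper bound in the first line, and in the second when $r<R$. Taking $m=\lfloor r/2\rfloor$ proves it in the third.

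Now let $1\le\rho<\infty$ and $r\ge\max(\nu,1)$. Write $r=b+J\rho$, with $J\ge0$ maximal subject to $b\ge\max(\nu,1)$. Then
$$\omega(r)=(J+1)b+\rho J(J+1)/2 .$$
Let $V_r$ be the kernel of
$$L=D^b\,q_1(D)\cdots q_J(D).$$
This operator has order $r$ and bounded coefficients.

The fibers of mode $k+1$ are $\phi(\varepsilon^ku)$, with $\phi$ in a bounded subset of $\mathcal D$. For $1\le k\le J$ they lie in $V_r$. For $k>J$,
$$L\big[\phi(\varepsilon^k\cdot)\big]=\varepsilon^{kb+\rho J(J+1)/2}\Big(D^b\prod_{l=1}^Jq(\varepsilon^{k-l}D)\,\phi\Big)(\varepsilon^k\cdot).$$
By (8), $\|Q_{k+1}\mathcal X\|\le C\varepsilon^{kb+\rho J(J+1)/2}$. Since $b\ge1$, summing a geometric series in (2) gives
$$\|\mathcal X-P_2\cdots P_d\mathcal X\|\le C\varepsilon^{\omega(r)}.$$
The unshared ranks of the projected tensor are at most $R$. This proves the upper bound in the second line for $r\ge R$.

For the fourth line, project onto $V_{r-\rho}+\ker q(D)$ in all modes. This space contains $\mathcal D$, and hence every mode-1 fiber. The TT ranks are again at most $R\le r$.

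*Lower bounds.* If a lower bound fails, there is a sequence of admissible pairs $(n,d)$, with $n\to\infty$, along which the error is of smaller order than claimed. Let $V$ be the mode-2 factor space of the approximant, so that $\dim V\le r$. In each case we find $r+1$ independent functions with $\|Q\phi\|\to0$, contradicting Lemma 5.

For the first two lines, these functions are $1,u,\dots,u^r$, by Lemma 6(2) and Lemma 7, respectively.

For the third line put $m=\lfloor r/2\rfloor$, so that $m<R$. Lemma 6(1) and (2) supply $f,\dots,f^{(m)}$ and $1,\dots,u^m$. If $R=\infty$, these $2m+2>r$ functions are independent. If $R<\infty$, then $\chi(D)f\in\Pi_m$ exactly when $z^\nu q(z)$ divides $z^{m+1}\chi(z)$. The span therefore has dimension
$$\min\{2m+2,\ \rho+\max(m+1,\nu)\}.$$
This exceeds $r$. Indeed, if $\nu\ge\rho$ then $\rho+\nu>r$, and otherwise $r<2\rho$ gives $\rho\ge m+1$.

For the fourth line, Lemma 7 supplies $1,\dots,u^{r-\rho}$. Since $\omega(r-\rho)\ge\rho$, Lemma 6(1) supplies $f,\dots,f^{(\rho-1)}$. These derivatives are independent modulo polynomials, since $\chi(D)f$ is a polynomial only if $q$ divides $\chi$. Again we have $r+1$ independent functions. ∎

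**Remark 1.** The lower bound $n^{-\lfloor r/2\rfloor}$ uses only the two most significant digits. If digits are stored with the least significant one first, both fall into the shared block of the SF-ETT format as soon as two modes are shared. The digit ordering, whose reversal is immaterial for TT and ETT, can thus change the order of approximation by a factor of two.

### 5.3 Leading constants and SF-ETT-SVD

For $r<R$, the errors $E_r$ and $E_r^1$ have the same order. To compare them, define
$$\Phi_r(\tau)=\min_{c\in\mathbb R^r}\bigg(\Big\|f^{(r)}+\sum_{j=0}^{r-1}c_jf^{(j)}\Big\|_{L^2}^2+\tau\,c_0^2\,\|f\|_{L^2}^2\bigg).$$
Let $\ell_r$ be the Legendre polynomial of degree $r$ on $[0,1]$ with leading coefficient $1/r!$. Its norm is
$$\kappa_r=\operatorname{dist}_{L^2}\Big(\frac{u^r}{r!},\Pi_{r-1}\Big)=\frac{r!}{(2r)!\sqrt{2r+1}} .$$

**Theorem 9.** *Fix $d\ge2$ and $1\le r<R$. Then*
$$\lim_{n\to\infty}n^rE_r=\kappa_r\sqrt{\Phi_r(0)},\qquad\lim_{n\to\infty}n^rE_r^1=\kappa_r\sqrt{\Phi_r(d-2)} .$$
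*SF-ETT-SVD with $d_t=1$ and all target ranks $r$ has error $(1+o(1))E_r^1$. If the shared rank alone is raised to $r+1$, the best error is at most $(1+o(1))E_r$.*

Setting $c_0=0$ bounds $\Phi_r(\tau)$ independently of $\tau$. The limiting cost of sharing is therefore bounded in $d$.

*Proof. Upper bounds.* Fix $c\in\mathbb R^r$ and put
$$L=D^r+\sum_{j<r}c_jD^j,\qquad L_\varepsilon=D^r+\sum_{j<r}c_j\varepsilon^{r-j}D^j,\qquad V=\ker L_\varepsilon .$$
The space $V$ has a basis $u^j+O(\varepsilon)$, $j<r$, and the kernel in (8) is $u^{r-1}/(r-1)!+O(\varepsilon)$. For bounded constants $\beta$ it follows that
$$L_\varepsilon\phi=\varepsilon^r\big(\beta+O(\varepsilon)\big)\ \Longrightarrow\ \phi-g=\varepsilon^r\big(\beta\ell_r+O(\varepsilon)\big)\ \text{ for some }g\in V. \tag{10}$$

For each $i_1$, apply (10) to $\phi(\xi)=f(u_1+\varepsilon\xi)$, with $\beta=(Lf)(u_1)$. Call the resulting function $g_{i_1}$, and set
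$$\mathcal Y(i_1,\dots,i_d)=g_{i_1}(u_2+\varepsilon u_3+\dots+\varepsilon^{d-2}u_d).$$
Since $\ker L_\varepsilon$ is translation invariant, $\mathcal Y$ has all ETT ranks at most $r$, and its mode-2 fibers lie in $V$. Moreover,
$$\|\mathcal X-\mathcal Y\|=\varepsilon^r\big(\kappa_r\|Lf\|_{L^2}+o(1)\big).$$

For $k\ge3$, the fibers (1) satisfy (10) with $\beta=c_0f(z)$. Hence
$$\|Q_k\mathcal X\|\le\varepsilon^r\big(\kappa_r|c_0|\,\|f\|_{L^2}+o(1)\big).$$
With $P=P_3\cdots P_d$, the tensor $P\mathcal Y$ is admissible for $E_r^1$, and
$$\|\mathcal X-P\mathcal Y\|^2=\|\mathcal X-P\mathcal X\|^2+\|P(\mathcal X-\mathcal Y)\|^2\le\sum_{k\ge3}\|Q_k\mathcal X\|^2+\|\mathcal X-\mathcal Y\|^2. \tag{11}$$
Minimizing over $c$ gives both upper bounds.

If the constant vector is added to $V$, we may first subtract $f(z)$ from each fiber of mode $k\ge3$. Then (10) holds with $\beta=0$, and (11) proves the claim about shared rank $r+1$.

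*Lower bounds.* Let $V$ be any space with $\dim V\le r$ and $\|Q_2\mathcal X\|=O(\varepsilon^r)$. By Lemma 6(2), the vectors
$$v_j=\varepsilon^{j-r}Qu^j/j!,\qquad0\le j\le r,$$
are bounded. In particular, $\|Qu^j\|\to0$ for $j<r$, and Lemma 5 gives $\|v_r\|\to\kappa_r$. Taylor expansion of the fibers yields, with remainders measured in norm,
$$
\begin{aligned}
\varepsilon^{-r}Q_2\mathcal X&=\sum_{j\le r}f^{(j)}(u_1)\,v_j(u_2)+O(\varepsilon),\\
\varepsilon^{-r}Q_k\mathcal X&=f(u_1)\,v_0(u_k)+O(\varepsilon),\qquad k\ge3.
\end{aligned}\tag{12}
$$
Project onto the direction $v_r$, and put $c_j=\langle v_j,v_r\rangle/\|v_r\|^2$. These coefficients are bounded, so
$$\varepsilon^{-2r}\|Q_2\mathcal X\|^2\ge\kappa_r^2\Big\|f^{(r)}+\sum_{j<r}c_jf^{(j)}\Big\|_{L^2}^2-o(1),$$
$$\varepsilon^{-2r}\|Q_k\mathcal X\|^2\ge\kappa_r^2c_0^2\|f\|_{L^2}^2-o(1),\qquad k\ge3 .$$
The first inequality gives the lower bound for $E_r$.

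For $2\le k<l$, the main term of $Q_k\mathcal X$ in (12) is constant in $u_l$. Since $\|Q1\|\to0$, we get $\|Q_lQ_k\mathcal X\|=o(\varepsilon^r)$. The left inequality in (2) now gives the lower bound for $E_r^1$.

*The algorithm.* Let $Q_1$ refer to the first factor computed by SF-ETT-SVD, and let $Q_k$, $k\ge2$, refer to its shared factor. The shared factor minimizes $\sum_{k\ge2}\|Q_k\mathcal X\|^2$. For the trial space $\ker L_\varepsilon$, this sum is at most the right side of (11). Therefore
$$\sum_{k\ge2}\|Q_k\mathcal X\|^2\le\varepsilon^{2r}\big(\kappa_r^2\Phi_r(d-2)+o(1)\big).$$
In particular, (12) holds for the computed factor.

The first factor satisfies $\|Q_1\mathcal X\|\le E_r$. By Lemmas 6(1) and 5, the distance from $f^{(j)}$ to its range tends to $0$ for $j<r$, and to $\sqrt{\Phi_r(0)}$ for $j=r$. Thus (12) gives
$$\|Q_1Q_2\mathcal X\|^2=\varepsilon^{2r}\big(\kappa_r^2\Phi_r(0)+o(1)\big)=(1+o(1))E_r^2 .$$
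It follows that $\|Q_1P_2\mathcal X\|^2=\|Q_1\mathcal X\|^2-\|Q_1Q_2\mathcal X\|^2=o(\varepsilon^{2r})$. Consequently,
$$\|\mathcal X-P_1\cdots P_d\mathcal X\|^2\le\sum_{k\ge2}\|Q_k\mathcal X\|^2+\|Q_1P_2\mathcal X\|^2\le(1+o(1))(E_r^1)^2 .$$

Finally, the squared error of TT-SVD is at most the sum of the squared distances of the unfoldings to matrices of rank at most $r$ (Oseledets, 2011, Theorem 2.2). The first unfolding of the core already has rank at most $r$. For $k\ge2$, Taylor expansion in the last $d-k$ digits puts $\mathcal X^{<k>}$ within $O(\varepsilon^{kr})$ of such a matrix, and the projections do not increase this distance. The TT step therefore adds only $O(\varepsilon^{2r})$ to the error. ∎

## 6 Examples and storage

### 6.1 Grid functions

Table 1 evaluates Theorem 8 for three functions.

**Table 1.** Exponents $\alpha$ in the error $\asymp n^{-\alpha}$ for $r=1,\dots,6$ and $d\ge8$.

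| Function | $(\nu,\rho)$ | No sharing | $d_t=1$ | $d_t=0$ |
|---|---|---|---|---|
| $e^{-x^2/10}$ | $(0,\infty)$ | 1, 2, 3, 4, 5, 6 | 1, 2, 3, 4, 5, 6 | 0, 1, 1, 2, 2, 3 |
| $\sin x$ | $(0,2)$ | 1, then exact | 1, 2, 4, 6, 9, 12 | 0, 1, 1, 2, 4, 6 |
| $e^x$ | $(0,1)$ | exact | 1, 3, 6, 10, 15, 21 | 0, 1, 3, 6, 10, 15 |

The Gaussian is the example tested by Molozhavenko and Rakhuba (2025), with $n=32$ and $d=10$. They report that Riemannian optimization changes the error of the SVD-based approximation by a relative amount below $10^{-5}$. Theorem 9 is an asymptotic counterpart of that observation.

### 6.2 Number of factor columns

For fixed ranks and $d$, the storage cost is $n$ times the total number of factor columns, plus a term independent of $n$. We compare the formats at equal order of accuracy, with each rank chosen optimally.

**Proposition 10.** *Let $R=\infty$, and fix $d\ge2$ and $m\ge1$. The least total number of factor columns that permits error $O(n^{-m})$ is*
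$$m+\sum_{k=1}^{d-1}\Big\lceil\frac mk\Big\rceil\quad\text{for ETT},\qquad\qquad 2m\quad\text{for SF-ETT with }d_t\in\{0,1\}.$$

*Proof.* Let $r_k$ be the number of columns used in mode $k$. By Lemmas 5 and 6, the error can be neither $o(\varepsilon^{r_1})$ nor $o(\varepsilon^{(k-1)r_k})$ for any $k\ge2$. Hence $r_1\ge m$ and $r_k\ge\lceil m/(k-1)\rceil$. This proves the lower bounds for ETT and for $d_t=1$. Theorem 8 gives the lower bound for $d_t=0$.

For ETT, project onto $\operatorname{span}(f,\dots,f^{(m-1)})$ in mode 1, and onto $\Pi_{r_k-1}$ with $r_k=\lceil m/(k-1)\rceil$ in mode $k$. Taylor's formula and (2) give error $O(\varepsilon^m)$. For SF-ETT, use (9). ∎

With equal ranks in all modes, sharing reduces factor storage by a factor proportional to $d$. With optimally chosen ranks and accuracy of the order of the mesh width, that is, $m=d$, the reduction factor is $\frac12\ln d+O(1)$.

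## 7 Conclusion

Among sufficiently regular functions, only polynomials share a factor across scales exactly, and for $n\ge20(r-1)^2$ the threshold is $r-1$ derivatives. Approximate sharing is inexpensive for smooth functions, provided that the leading digit has its own factor or its own columns in the shared one.

The approximation results concern a fixed function and growing mode size. They do not cover frequencies that grow with $n$. We also leave open whether the $W^{r-1,1}$ statement of Theorem 3 holds for all $n>r$.
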